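# A Lower Bound for Semidefinite Relaxations of Random Direction Finding Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The second order method of Mukai and Polak minimizes a quadratic form over a ball. Its authors remark that a cube and a linear program may replace the ball and the eigenvector computation. We consider linear and semidefinite relaxations whose feasible set does not depend on the form. For a Gaussian quadratic form in a large number $n$ of variables, we show that a relaxation of the cube problem of size at most $\exp(c(\varepsilon)n/\log^2 n)$ fails, with high probability, to improve the eigenvalue bound by a fraction $\varepsilon$. For a Gaussian form of degree $d\ge3$ on the ball, a relaxation of size $\exp(k)$, $k\ge\max\{2,\log n\}$, overestimates the expected decrease by a factor of at least $c(d)(n/(k\log^2k))^{(d-2)/4}$.

## Introduction

A drawback of the algorithm of Mukai and Polak [17] is that it needs an eigenvector of the Hessian $H$ in order to minimize $\langle e,He\rangle$ over the unit ball. A footnote in [17] proposes instead the subproblem

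$$\min\{\langle e,He\rangle \mid |e_i|\le1,\ i=1,\dots,n\},\tag{1}$$

with a view to using a linear programming subroutine. A second drawback is that the algorithm stops wherever the gradient and Hessian both vanish. To leave an inflection point of this kind in the manner of [17], one would solve

$$\min\{\langle T,u^{\otimes d}\rangle \mid \|u\|\le1\},\tag{2}$$

where $T$ is the first nonvanishing derivative and $d\ge3$. Both problems are NP-hard. This leaves open whether a linear or semidefinite program of moderate size can evaluate them well on typical data. We show that for Gaussian data it cannot, provided the data enter only through the cost function.

For (1), take $H=W=(G+G^T)/\sqrt2$, where $G$ has independent standard Gaussian entries. This is the Sherrington–Kirkpatrick problem. Its value is about $-1.526\,n^{3/2}$ by the Parisi formula [23], whereas the eigenvalue bound $n\lambda_{\min}(W)$ is about $-2n^{3/2}$. Theorem 3 shows that, for large $n$, every relaxation of size $\exp(c(\varepsilon)n/\log^2n)$ returns at most $-(2-\varepsilon)n^{3/2}$ with high probability. Theorem 4 gives a tradeoff between size and accuracy for (2). It matches the sum-of-squares upper bounds of [4], [21] up to logarithmic factors.

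Earlier lower bounds for these random problems concern particular relaxations. For (1), Bandeira, Kunisky and Wein [2] gave evidence of hardness that rests on the low-degree conjecture. Ghosh et al. [10] proved hardness for the sum-of-squares relaxation of degree $n^{a}$, for a small constant $a>0$. Sum-of-squares lower bounds for (2) appear in [12], [19]. Theorem 3 is unconditional and covers all semidefinite relaxations. In the special case of sums of squares it raises the degree to $c(\varepsilon)n/\log^3n$.

For general linear programs on random data, Fawzi [9] obtained the bound $\exp(cn^{1/3})$ for Gaussian quadratic forms, and Song and Parrilo [22] extended it to small semidefinite blocks. Brown-Cohen and Raghavendra [7] treated random constraint satisfaction problems. For general semidefinite programs, Lee, Raghavendra and Steurer [16] introduced approximation by squares of low degree. Recently Kothari and Lin [14] obtained bounds of order $\exp(cn/\log^2n)$ for constraint satisfaction, and [24] derived exponential bounds from bounded independence. To our knowledge, no superpolynomial bound for general semidefinite relaxations of the Gaussian problems (1) and (2) was known.

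Our main tool is Theorem 1. It says that a slightly smoothed positive semidefinite matrix function is very close to a positive semidefinite matrix polynomial, whatever the number of variables. The idea of factoring a smoothed matrix function and controlling the high degree part of the factor is used in [14], and we claim no priority for it. Theorem 2 then turns a bound on a truncated likelihood ratio into a bound on size. It does not need the planted distribution to match any moments exactly. The use of truncated likelihood ratios goes back to [3], [7], and our two planted distributions are taken from [2], [15].

The results concern the values of (1) and (2). They do not affect the convergence theory in [17], and they do not cover programs whose constraints are adapted to the data. We do not know whether the logarithmic factors can be removed.

## 2. Preliminaries

Matrices and tensors carry the Euclidean (Frobenius) scalar product and norm $\|\cdot\|$. We write $A\succeq0$ when $A$ is symmetric and positive semidefinite.

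**Definition 1:** Let $\mathcal X$ be a subset of a Euclidean space $V$. A *relaxation of $\mathcal X$ of size $r$* is a set

$$K=\{\pi(z)\mid A(z)\succeq0\}\supset\mathcal X,$$

where $z$ ranges over a finite dimensional space, $\pi$ and $A$ are affine, and $A(z)$ is a symmetric $r\times r$ matrix. Its value at $H\in V$ is $v_K(H)=\inf\{\langle H,X\rangle\mid X\in K\}$. ¤

Linear equations in $z$ can be eliminated and do not add to the size. A linear program with $r$ inequalities is the case of diagonal $A$.

The next result is the factorization theorem of [11], with a rescaling in the spirit of [6].

**Proposition 1:** Let $K$ be a relaxation of size $r$ of a finite set $\{X_e\}_{e\in\mathcal E}$. There exist matrices $A_e\succeq0$, of a common order at most $r+1$ and with $\operatorname{tr}A_e\le r+1$, with the following property. For every affine function $\sigma\ge0$ on $K$ there is a $B\succeq0$ such that

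$$\sigma(X_e)=\langle A_e,B\rangle\ \text{ for all } e,\qquad \|B\|\le\max_e\sigma(X_e).$$

The matrix $B$ can be chosen as a Borel function of $\sigma$.

*Proof:* Let $U$ be the range of a feasible $A(z)$ of maximal rank. It contains the range of every feasible $A(z)$. Restrict $z$ to the affine space on which $A(z)$ vanishes on $U^\perp$, and compress $A(z)$ to $U$. The system is now strictly feasible. Semidefinite duality therefore gives $\sigma(\pi(z))=\langle A(z),B\rangle+\mu$ with $B\succeq0$ and $\mu\ge0$. Append a diagonal entry $1$ to $A$ and a diagonal entry $\mu$ to $B$. Let $A_e$ be the value of $A$ at a feasible preimage of $X_e$.

Next compress all these matrices to the range of $\sum_eA_e$. Let $\bar A$ be a convex combination of the $A_e$ with maximal determinant. Applying a congruence to the $A_e$ and the inverse congruence to $B$, we may assume that $\bar A=I$. The derivative of $\log\det$ at $I$ in the direction $A_e-I$ is nonpositive, so $\operatorname{tr}A_e\le r+1$. Also,

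$$\|B\|\le\operatorname{tr}B=\langle\bar A,B\rangle\le\max_e\sigma(X_e).$$

The admissible $B$ of least norm is unique and is a semialgebraic function of $\sigma$. ¤

Let $y$ be a standard Gaussian vector in $\mathbb R^N$. For functions with values in a Hilbert space, put $\|F\|_p=(\mathbb E\|F(y)\|^p)^{1/p}$ and $(F,F')=\mathbb E\langle F(y),F'(y)\rangle$. The orthonormal Hermite polynomials are denoted by $h_\beta$, $\beta\in\mathbb N^N$, and $F^{(j)}$ is the component of $F$ of Hermite degree $j$.

With $\xi$ an independent copy of $y$, the Ornstein–Uhlenbeck semigroup is

$$P_tF(y)=\mathbb E_\xi F\big(\exp(-t/2)\,y+\sqrt{1-\exp(-t)}\,\xi\big).$$

It multiplies $F^{(j)}$ by $\exp(-jt/2)$ and contracts every norm $\|\cdot\|_p$, $p\ge1$. We call a matrix function *positive* if all its values are $\succeq0$. Clearly $P_t$ preserves positivity.

For a possibly rectangular matrix function $\psi$ we also use the Schatten norm

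$$[\psi]_4=\big(\mathbb E\operatorname{tr}(\psi\psi^*)^2\big)^{1/4}=\|\psi\psi^*\|_2^{1/2}.$$

We shall need four standard facts.

**(F1)** *Hypercontractivity* [13]. For $p\ge2$, $\|F\|_p^2\le\sum_j(p-1)^j\|F^{(j)}\|_2^2$. The Hilbert valued case follows from the scalar case by Minkowski's inequality.

**(F2)** *Gaussian concentration* [5]. If $F$ is real and locally Lipschitz, then $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$. If $F$ is $\lambda$-Lipschitz, it exceeds its median by more than $t$ with probability at most $\exp(-t^2/(2\lambda^2))$.

**(F3)** *Interpolation* [18]. Suppose that a linear map between spaces of complex matrix functions has norm at most $a$ for $\|\cdot\|_2$, and norm at most $1$ for the essential supremum of the operator norm. Then it has norm at most $\sqrt a$ for $[\cdot]_4$.

**(F4)** *Binomial tails.* Let $X$ be binomial with mean $\mu$. Then $\exp(-(\sqrt J-\sqrt\mu)^2)$ bounds $\Pr(X\ge J)$ when $J\ge\mu$, and bounds $\Pr(X\le J)$ when $0\le J\le\mu$. This follows from Chernoff's bound, since $J\log(J/\mu)-J+\mu\ge(\sqrt J-\sqrt\mu)^2$.

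## 3. The Approximation: Construction and Error

Fix $\delta\in(0,1]$. Let $p=p(\delta)$ be the least even integer whose conjugate exponent $q=p/(p-1)$ satisfies $q-1\le\delta/128$. In this section $c$ and $C$ denote positive constants that depend only on $\delta$.

Let $B$ be a positive $r\times r$ matrix function with $\|B\|_2=1$, and put $\psi=B^{1/2}$. Then

$$[\psi]_4=1,\qquad \|\psi\|_2^2=\mathbb E\operatorname{tr}B\le\sqrt r .$$

We shall smooth $B$ in stages of doubling length and set aside a positive remainder at each stage. The part which survives all stages is nearly a polynomial. The remainders have total norm less than one, so the construction can be repeated on them.

Fix an integer $\nu\ge1$. For $\ell=0,\dots,\nu$ define

$$s=\delta2^{-\nu-3},\qquad w_\ell=2^\ell s,\qquad J_\ell=2^\ell(8\ell)^2,\qquad a_\ell=-\log(1-w_0-\dots-w_\ell),\tag{3}$$

and put $a_{-1}=0$. Since $\sum_\ell w_\ell<1/4$, we have $0<a_\ell\le2^{\ell+2}s\le\delta/2$.

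Let $\xi_0,\dots,\xi_\nu$ be independent copies of $y$. For a string $\alpha=(\alpha_0,\dots,\alpha_\ell)$ of multi-indices, define the symmetric matrix function

$$\psi_\alpha(y)=\mathbb E_\xi\Big[\psi\Big(\exp(-a_\ell/2)\,y+\sum_{i\le\ell}\sqrt{w_i}\,\xi_i\Big)\prod_{i\le\ell}h_{\alpha_i}(\xi_i)\Big].$$

For the empty string put $\psi_\emptyset=\psi$. If $\alpha=(\alpha_0,\dots,\alpha_{\ell-1})$, Parseval's identity in $\xi_\ell$ gives

$$P_{a_\ell-a_{\ell-1}}(\psi_\alpha^2)=\sum_{\alpha_\ell}\psi_{(\alpha,\alpha_\ell)}^2.\tag{4}$$

Say that a string *passes test $i$* if $|\alpha_i|\le J_i$. Among the strings $(\alpha_0,\dots,\alpha_\ell)$ that pass tests $0,\dots,\ell-1$, let $\mathcal G_\ell$ consist of those that pass test $\ell$, and $\mathcal R_\ell$ of those that fail it. Put

$$G_\ell=\sum_{\alpha\in\mathcal G_\ell}\psi_\alpha^2,\qquad R_\ell=\sum_{\alpha\in\mathcal R_\ell}\psi_\alpha^2,\qquad G_{-1}=B.$$

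These functions are positive, and (4) gives $P_{a_\ell-a_{\ell-1}}G_{\ell-1}=G_\ell+R_\ell$. Hence

$$P_tB=\sum_{\ell=0}^\nu P_{t-a_\ell}R_\ell+P_{t-a_\nu}G_\nu\qquad\text{for } t\ge a_\nu .\tag{5}$$

The norms of the $\psi_\alpha$ have a probabilistic description. Throw $k$ balls independently. Each lands in box $i\le\ell$ with probability $w_i$, and otherwise lands outside the boxes. Let $n_i$ be the number of balls in box $i$, and $n_*$ the number outside. Then

$$\sum_{|\alpha_0|=j_0,\dots,|\alpha_\ell|=j_\ell}\|\psi_\alpha^{(j)}\|_2^2=\sum_k\|\psi^{(k)}\|_2^2\,\Pr\nolimits_k(n_0=j_0,\dots,n_\ell=j_\ell,\ n_*=j).\tag{6}$$

To see this, use the addition formula, valid for weights $t_i\ge0$ with sum one:

$$h_\beta\Big(\sum_i\sqrt{t_i}\,z_i\Big)=\sum_{\sum_i\beta_i=\beta}\Big(\beta!\prod_i\frac{t_i^{|\beta_i|}}{\beta_i!}\Big)^{1/2}\prod_ih_{\beta_i}(z_i).$$

Distinct $\beta$ produce disjoint sets of orthonormal terms, and the squared coefficients are multinomial probabilities. This gives (6).

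**Lemma 1:** $\|R_0\|_2\le0.98$.

*Proof:* We first recall the argument of Powers and Størmer [20]. Let $U,V\succeq0$, and let $x$ be a unit eigenvector of $U-V$ with eigenvalue $\lambda$. Then

$$|\langle x,(U^2-V^2)x\rangle|=|\lambda|\,\langle x,(U+V)x\rangle\ge\lambda^2 .$$

Squaring and summing over an orthonormal eigenbasis, we obtain

$$\operatorname{tr}(U-V)^4\le\|U^2-V^2\|^2.\tag{7}$$

Write $P=P_{a_0}$. Since $J_0=0$, we have $G_0=(P\psi)^2$ and $PB=G_0+R_0$. Put $g=\|G_0\|_2^2$ and $b=1-\|PB\|_2^2$. As $G_0$ and $R_0$ are positive, $(G_0,R_0)\ge0$, and therefore

$$\|R_0\|_2^2\le1-b-g.\tag{8}$$

Let $y'$ be the random argument of $F$ in the definition of $PF(y)$. Jensen's inequality and (7) give

$$[\psi-P\psi]_4^4\le\mathbb E\|B(y)-B(y')\|^2=2\big(1-(B,PB)\big)\le2b .$$

The last step holds because the eigenvalues of $P$ lie in $[0,1]$. Since $[P\psi]_4^4=g$, the triangle inequality yields

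$$1=[\psi]_4\le g^{1/4}+(2b)^{1/4}\le(1+2^{1/4})(b+g)^{1/4}.$$

Thus $b+g\ge1/23$, and the lemma follows from (8). ¤

**Lemma 2:** For $1\le\ell\le\nu$, $\|R_\ell\|_2\le\exp(-4\cdot2^\ell)$.

*Proof:* We claim that for every $k$,

$$\Pr\nolimits_k(n_{\ell-1}\le J_{\ell-1},\ n_\ell>J_\ell)\le\exp(-8\cdot2^\ell).\tag{9}$$

Here $n_i$ is binomial with mean $2^iks$.

Case (i): $\sqrt{ks}\le8\ell-4$. Then (F4) gives $\Pr_k(n_\ell>J_\ell)\le\exp(-16\cdot2^\ell)$.

Case (ii): $\sqrt{ks}>8\ell-4$. Then (F4) gives $\Pr_k(n_{\ell-1}\le J_{\ell-1})\le\exp(-16\cdot2^{\ell-1})$. This proves (9).

Now let $\mathcal I\subset\mathcal R_\ell$ be finite. For an arbitrary complex $r\times r$ matrix function $\varphi$, define $\varphi_\alpha$ in the same way as $\psi_\alpha$. Let $\mathcal U\varphi$ be the block row $(\varphi_\alpha)_{\alpha\in\mathcal I}$.

Identity (6) holds for $\varphi$, so (9) gives $\|\mathcal U\varphi\|_2\le\exp(-4\cdot2^\ell)\|\varphi\|_2$. By Bessel's inequality, $\sum_{\alpha\in\mathcal I}\varphi_\alpha\varphi_\alpha^*\preceq P_{a_\ell}(\varphi\varphi^*)$. Hence $\mathcal U$ does not increase the supremum of the operator norm. It now follows from (F3) that

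$$\Big\|\sum_{\alpha\in\mathcal I}\psi_\alpha^2\Big\|_2=[\mathcal U\psi]_4^2\le\exp(-4\cdot2^\ell).$$

Let $\mathcal I$ increase to $\mathcal R_\ell$ and apply Fatou's lemma. ¤

**Lemma 3:** Let $M=\lceil256\nu^2/s\rceil$. There is a positive matrix polynomial $F$ of degree at most $2M$ such that $\|G_\nu-F\|_q\le C\sqrt r\exp(-2^\nu)$.

*Proof:* Let $\Phi$ be the block row $(\psi_\alpha)_{\alpha\in\mathcal G_\nu}$, so that $G_\nu=\Phi\Phi^T$. Note that $\mathcal G_\nu$ is finite.

If $k\ge M$, then $\sqrt{ks}\ge16\nu$, and (F4) gives

$$\Pr\nolimits_k(n_\nu\le J_\nu)\le\exp(-2^\nu ks/4)=\exp(-\delta k/32).$$

Only the terms with $k\ge j$ contribute to (6). Hence $\|\Phi^{(j)}\|_2\le r^{1/4}\exp(-\delta j/64)$ for $j\ge M$.

Let $\Theta=\sum_{j>M}\Phi^{(j)}$. Since $(2q-1)^{j/2}\le\exp(\delta j/128)$, applying (F1) to each term gives

$$\|\Theta\|_{2q}\le r^{1/4}\sum_{j>M}\exp(-\delta j/128)\le Cr^{1/4}\exp(-2^\nu).$$

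Here we used $\delta M/128\ge2^\nu$.

By (5), $G_\nu\preceq P_{a_\nu}B$. Therefore

$$\|\Phi\|_{2q}\le\|\Phi\|_4=\|\operatorname{tr}G_\nu\|_2^{1/2}\le r^{1/4}.$$

Take $F=(\Phi-\Theta)(\Phi-\Theta)^T$. Then $G_\nu-F=\Phi\Theta^T+\Theta\Phi^T-\Theta\Theta^T$, and the Cauchy–Schwarz inequality finishes the proof. ¤

**Theorem 1:** Let $\delta\in(0,1]$, and let $q$ be as above. There exist $c,C>0$, depending only on $\delta$, with the following property. For all $N$ and $r$, every integer $D\ge2$, and every square integrable positive $r\times r$ matrix function $B$ on $\mathbb R^N$, there is a positive matrix polynomial $F$ of degree at most $D$ such that

$$\|P_\delta B-F\|_q\le C\sqrt r\,\exp(-cD/\log^2D)\,\|B\|_2 .\tag{10}$$

*Proof:* Fix $\nu$, and let $\Sigma$ be the cone of positive $r\times r$ matrix polynomials of degree at most $2M$. It is finite dimensional, closed, convex and invariant under $P_t$. Hence the $\|\cdot\|_q$-distance to $\Sigma$ is attained, subadditive and positively homogeneous, and $P_t$ does not increase it.

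Let $\rho(t)$ be the supremum of the distance from $P_tB$ to $\Sigma$, over all positive $B$ with $\|B\|_2\le1$. Then $\rho(t)\le1$. Put

$$\epsilon_0=0.98,\qquad \epsilon_\ell=\exp(-4\cdot2^\ell)\ \ (\ell\ge1),\qquad \eta=C\sqrt r\exp(-2^\nu).$$

The remainders $R_\ell$ are positive. Thus (5) and Lemmas 1, 2 and 3 give

$$\rho(t)\le\sum_{\ell=0}^\nu\epsilon_\ell\,\rho(t-a_\ell)+\eta\qquad\text{for } t\ge\delta/2.\tag{11}$$

Let $\mu=1/(400s)$. Then $\mu a_\ell\le2^\ell/100$, and so

$$\sum_\ell\epsilon_\ell\exp(\mu a_\ell)\le0.98\exp(0.01)+\sum_{\ell\ge1}\exp(-3.99\cdot2^\ell)<0.995.\tag{12}$$

We deduce that, for all $t\ge0$,

$$\rho(t)\le\exp(-\mu(t-\delta/2))+200\eta .$$

This is trivial for $t\le\delta/2$. If it holds up to some $t_0\ge\delta/2$, then (11) and (12) show that it holds up to $t_0+a_0$.

Since $\mu\delta/2=2^\nu/100$, we obtain $\rho(\delta)\le C\sqrt r\exp(-2^\nu/100)$. Finally, $2M\le C\nu^22^\nu$. The largest $\nu$ with $2M\le D$ therefore satisfies $2^\nu\ge cD/\log^2D$, which proves (10). If there is no such $\nu\ge1$, then $D\le C$, and (10) holds with $F=0$ after enlarging $C$. ¤

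## 4. Size of Relaxations

Let $\mathcal E$ be a finite set, and let $\mathbb E_e$ denote the average over $\mathcal E$. Suppose that for each $e$ we are given a probability measure $Q_e$ on $\mathbb R^N$ with finite moments. One should think of $Q_e$ as a distribution of data for which $e$ is an unusually good direction.

Given a degree $D$, let $L_e$ be the unique polynomial of degree at most $D$ such that

$$(L_e,F)=\int F\,dQ_e\quad\text{for all polynomials } F \text{ of degree at most } D .\tag{13}$$

Define

$$\Gamma_p=\sup\big\{\|\mathbb E_e\,a(e)L_e\|_p\ \big|\ a:\mathcal E\to[-1,1]\big\}.$$

The next theorem shows that when $\Gamma_p$ is moderate, a small relaxation returns about as low a value on Gaussian data as the planted directions achieve on the planted data.

**Theorem 2:** Let $\delta\in(0,1]$, $p=p(\delta)$ and $D\ge2$. Let $K$ be a relaxation of $\{X_e\}_{e\in\mathcal E}$ of size $r$, and let $H:\mathbb R^N\to V$ be a polynomial map of degree at most $D$. Suppose that $v(y)=v_K(H(y))$ is square integrable, and put

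$$S=\Big\|\max_e\langle H,X_e\rangle-v\Big\|_2 .$$

Then, with $c,C>0$ depending only on $\delta$,

$$\mathbb Ev\le\mathbb E_e\int\langle P_\delta H,X_e\rangle\,dQ_e+\Gamma_p\sqrt{\operatorname{Var}v}+Cr^3\,\Gamma_p\,S\exp(-cD/\log^2D).\tag{14}$$

*Proof:* By Proposition 1, for almost every $y$,

$$\langle H(y),X_e\rangle-v(y)=\langle A_e,B(y)\rangle,$$

where $B$ is positive and $\|B\|_2\le S$. Let $F$ be the polynomial given by Theorem 1, and put $Z=\mathbb E_e[L_eA_e]$. Since $F$ is positive and has degree at most $D$, (13) gives

$$(Z,F)=\mathbb E_e\int\langle A_e,F\rangle\,dQ_e\ge0 .$$

The entries of $A_e$ are at most $r+1$ in absolute value. Hence $\|Z\|_p^2\le\sum_{i,j}\|Z_{ij}\|_p^2\le(r+1)^4\Gamma_p^2$. By Hölder's inequality and (10),

$$(Z,P_\delta B)\ge-Cr^3\Gamma_pS\exp(-cD/\log^2D).\tag{15}$$

Now put $L=\mathbb E_eL_e$. As $P_\delta H$ has degree at most $D$,

$$(Z,P_\delta B)=\mathbb E_e\int\langle P_\delta H,X_e\rangle\,dQ_e-(L,P_\delta v).\tag{16}$$

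Finally, $(L,1)=1$ and $\|L\|_2\le\Gamma_p$, so that $(L,P_\delta v)\ge\mathbb Ev-\Gamma_p\sqrt{\operatorname{Var}v}$. Together with (15) and (16), this proves (14). ¤

From now on $\mathcal E=\{-1,1\}^n$, and we write $u=e/\sqrt n$. For problem (1) we follow [2] and plant $e$ in the kernel of a Gaussian matrix. The $L^2$ norm of the truncated likelihood ratio is bounded in [2]. We need the following $L^p$ version.

**Lemma 4:** Let $0<\gamma\le1/2$, let $p\ge2$ be even, and let $1\le m\le(1-\gamma)n$. Identify $\mathbb R^N$ with the space of $m\times n$ matrices $Y$. Under $Q_e$, let the rows of $Y$ be independent with law $\mathcal N(0,I-uu^T)$. There exist $c_1,C_1>0$, depending only on $\gamma$ and $p$, such that $\Gamma_p\le C_1$ whenever $D\le c_1n$.

*Proof:* For small $s\ge0$, the density of $\mathcal N(0,I+suu^T)$ with respect to $\mathcal N(0,I)$ is

$$x\mapsto\mathbb E_g\exp\big(\sqrt s\,g\langle u,x\rangle-sg^2/2\big),\tag{17}$$

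where $g$ is a standard Gaussian scalar. The product of these densities over the $m$ rows has an expansion $\sum_js^j\Lambda_{u,j}$, in which $\Lambda_{u,j}$ has pure Hermite degree $2j$. By (F1), the series converges in $L^p$ for small $s$. The moments of $\mathcal N(0,I+suu^T)$ are polynomials in $s$ on $[-1,\infty)$. Consequently

$$L_e=\sum_{j\le D/2}(-1)^j\Lambda_{u,j}.$$

Take $e_1,\dots,e_p\in\mathcal E$. Let $O$ be the $p\times p$ matrix with zero diagonal and with $O_{ab}=\langle u_a,u_b\rangle$ for $a\ne b$. Put $\tau=\|O\|$, so that $\tau\le p$. Let $\Delta=\operatorname{diag}(s_1,\dots,s_p)$, with small $s_a\ge0$. Using (17) and integrating first over $Y$, we find

$$\mathbb E\prod_{a=1}^p\sum_js_a^j\Lambda_{u_a,j}=\Big[\mathbb E_g\exp\Big(\sum_{a<b}\sqrt{s_as_b}\,g_ag_bO_{ab}\Big)\Big]^m=\det(I-\Delta O)^{-m/2}.$$

The right side equals $\exp\big(\frac m2\sum_{l\ge2}\operatorname{tr}(\Delta O)^l/l\big)$. As a power series in $s_1,\dots,s_p$, it is dominated coefficient by coefficient by the series in which $O$ is replaced by its entrywise absolute value $|O|$. Moreover, $\operatorname{tr}|O|^l\le\tau^l$ for $l\ge2$.

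Only coefficients of total degree at most $pD/2$ occur in $\mathbb E\prod_aL_{e_a}$. Hence, for $0<z\le1$ with $z\tau<1$,

$$\Big|\mathbb E\prod_aL_{e_a}\Big|\le z^{-pD/2}\exp\Big(\frac{mz^2\tau^2}{4(1-z\tau)}\Big).\tag{18}$$

Since $p$ is even, $\Gamma_p^p$ is at most the average of the left side of (18) over $e_1,\dots,e_p$. Put $\tau_0=\gamma/3$ and $\kappa=(1-\gamma)/(1-\tau_0)$, and note that $\kappa(1+\tau_0)<1$. We split the average into two parts.

Case (i): $\tau\le\tau_0$. With $z=1$, the right side of (18) is at most $\exp\big(\frac\kappa2\sum_{a<b}\langle u_a,e_b\rangle^2\big)$. For each $b$, the Gram matrix of $u_1,\dots,u_{b-1}$ has operator norm at most $1+\tau_0$. For any fixed $u_1,\dots,u_{b-1}$ with this property, the inequality $\cosh t\le\exp(t^2/2)$ gives

$$\begin{aligned}\mathbb E_{e_b}\exp\Big(\frac\kappa2\sum_{a=1}^{b-1}\langle u_a,e_b\rangle^2\Big)&=\mathbb E_g\mathbb E_{e_b}\exp\Big(\sqrt\kappa\,\Big\langle\sum_{a=1}^{b-1}g_au_a,e_b\Big\rangle\Big)\\&\le\mathbb E_g\exp\Big(\frac{\kappa(1+\tau_0)}2\sum_{a=1}^{b-1}g_a^2\Big)\le\big(1-\kappa(1+\tau_0)\big)^{-p/2}.\end{aligned}$$

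Average successively over $e_p,e_{p-1},\dots,e_2$, each time retaining only the condition on the Gram matrix of the earlier vectors. This shows that case (i) contributes at most $(1-\kappa(1+\tau_0))^{-p^2/2}$.

Case (ii): $\tau>\tau_0$. Then $|O_{ab}|>\tau_0/p$ for some $a<b$. By Hoeffding's inequality this has probability at most $p^2\exp(-n\tau_0^2/(2p^2))$. Take $z=\tau_0/(2p^2)$. The exponential factor in (18) is then at most $\exp(n\tau_0^2/(8p^2))$. The same bound holds for $z^{-pD/2}$ if $c_1$ is small enough. So case (ii) contributes at most $p^2$. ¤

Any relaxation of the cube problem (1) contains the matrices $ee^T$, $e\in\mathcal E$. This is all that we assume.

**Theorem 3:** For every $\varepsilon\in(0,1)$ there exist $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $K$ be a relaxation of $\{ee^T\mid e\in\{-1,1\}^n\}$, in the space of symmetric matrices, of size at most $\exp(cn/\log^2n)$. Let $W=(G+G^T)/\sqrt2$, where $G$ is an $n\times n$ standard Gaussian matrix. Then

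$$\Pr\big(v_K(W)\le-(2-\varepsilon)n^{3/2}\big)\ge1-\exp(-\varepsilon^2n/16).\tag{19}$$

*Proof:* Adding the constraints $X\succeq0$ and $X_{ii}=1$ increases the size by $n$ and does not decrease $v_K$. We may therefore assume that they hold on $K$. By convexity, $I=\mathbb E_e\,ee^T\in K$.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $W$. By the semicircle law and the convergence of the extreme eigenvalues to $\pm2\sqrt n$ [1], there is a $\gamma=\gamma(\varepsilon)\in(0,1/2]$ such that, with probability tending to one,

$$\lambda_{\lceil\gamma n\rceil}\le-(2-\varepsilon/4)\sqrt n,\qquad\lambda_n-\lambda_1\le5\sqrt n.\tag{20}$$

Put $m=n-\lceil\gamma n\rceil$, $\delta=\varepsilon\gamma^2/2560$, $p=p(\delta)$ and $D=\lfloor c_1n\rfloor$.

We first apply Theorem 2 with $H(Y)=Y^TY$, $X_e=ee^T$ and the measures of Lemma 4. We have

$$P_\delta H=\exp(-\delta)Y^TY+(1-\exp(-\delta))\,mI,$$

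and $Ye=0$ under $Q_e$. So the first term on the right of (14) is at most $\delta n^2$.

Next, $0\le v(Y)\le\|Y\|^2$, and $\sqrt{v(Y)}=\inf_{X\in K}\|YX^{1/2}\|$ is $\sqrt n$-Lipschitz. By (F2), $\operatorname{Var}v\le4n\,\mathbb Ev\le4n^3$. Also $\max_e\|Ye\|^2\le n\|Y\|^2$, which gives $S\le2n^3$. If $c$ is small enough, the last term of (14) tends to zero as $n\to\infty$. Thus, for large $n$,

$$\mathbb E\,v_K(Y^TY)\le2\delta n^2 .\tag{21}$$

We now pass from $Y$ to $W$, as in [2]. Let $\Pi$ be the orthogonal projection onto the row space of a standard Gaussian $Y$. The least of the $m$ singular values of $Y$ is at least $\sqrt n-\sqrt m-t$ with probability at least $1-\exp(-t^2/2)$ [8]. Since $\sqrt n-\sqrt m\ge\gamma\sqrt n/2$, we have $Y^TY\succeq(\gamma^2n/16)\Pi$ with probability tending to one. Markov's inequality applied to (21) then gives

$$\Pr\big(v_K(\Pi)\le128\,\delta n/\gamma^2\big)\ge3/4-o(1).\tag{22}$$

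By rotation invariance, $\Pi$ has the same law as the projection $\Pi'$ onto the span of the eigenvectors of $W$ that belong to its $m$ largest eigenvalues. Moreover,

$$W\preceq\lambda_{\lceil\gamma n\rceil}I+(\lambda_n-\lambda_1)\Pi' .$$

Every $X\in K$ is positive semidefinite and has trace $n$. Hence (20) and (22) show that, for large $n$ and with probability greater than $1/2$,

$$v_K(W)\le-(2-\varepsilon/4)n^{3/2}+640\,\delta\gamma^{-2}n^{3/2}=-(2-\varepsilon/2)n^{3/2}.$$

Finally, $\|X\|\le n$ on $K$, so $v_K(W)$ is a $\sqrt2\,n$-Lipschitz function of $G$. Now (19) follows from (F2) with $t=\varepsilon n^{3/2}/2$. ¤

The constant $2$ in (19) is best possible. The relaxation $\{X\succeq0\mid\operatorname{tr}X=n\}$ has size $n$ and value $n\lambda_{\min}(W)=-(2+o(1))n^{3/2}$, and it amounts to the eigenvalue computation of [17]. The sum-of-squares relaxation of degree $t$ has size at most $(n+1)^t$, so (19) applies to it for all $t\le c'(\varepsilon)n/\log^3n$.

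We conclude with problem (2).

**Theorem 4:** For every $d\ge3$ there is a $c>0$ with the following property. Let $k\ge\max\{2,\log n\}$, and let $K$ be a relaxation of $\{x^{\otimes d}\mid x\in\mathbb R^n,\ \|x\|\le1\}$ of size at most $\exp(k)$. If $T\in(\mathbb R^n)^{\otimes d}$ has independent standard Gaussian entries, then

$$\mathbb E\,v_K(T)\le-\frac{c\,n^{d/4}}{(k\log^2k)^{(d-2)/4}}.\tag{23}$$

*Proof:* Put $w=-\mathbb E\,v_K(T)$. Since $0\in K$, we have $w\ge0$, and we may assume that $w<\infty$. For every $X\in K$,

$$w\ge\mathbb E\max\{0,-\langle T,X\rangle\}=\|X\|/\sqrt{2\pi}.$$

Apply Theorem 2 with $\delta=1$, $p=p(1)$, $H(T)=T$ and $X_e=u^{\otimes d}$. The bound on $\|X\|$ and (F2) give $\operatorname{Var}v\le2\pi w^2$ and $S\le6wn^{d/2}$.

Let $Q_e$ be the law of $T-\theta X_e$, where

$$\theta^2=\frac{n^{d/2}}{6p\,d^{d/2}D^{d/2-1}}.$$

As in [15], $(L_e^{(j)},L_{e'}^{(j)})=\theta^{2j}\langle u,u'\rangle^{dj}/j!$ for $j\le D$. Khintchine's inequality gives $\mathbb E_{e,e'}|\langle u,u'\rangle|^l\le(l/n)^{l/2}$ for $l\ge2$. Using (F1) and $j!\ge(j/3)^j$, we obtain

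$$\Gamma_p^2\le1+\sum_{j=1}^D\frac{(p\theta^2)^j}{j!}\Big(\frac{dj}n\Big)^{dj/2}\le1+\sum_{j\ge1}2^{-j}=2 .$$

Choose $D=\lceil C_2k\log^2k\rceil$. Since $r\le\exp(k)$ and $n\le\exp(k)$, the last term of (14) is at most $w$ when $C_2=C_2(d)$ is large enough. The first term equals $-\exp(-1/2)\,\theta$. Hence

$$-w\le-\exp(-1/2)\,\theta+2\sqrt\pi\,w+w .$$

It follows that $w\ge\theta/10$, which is (23). ¤

The expected value of (2) itself is at least $-C(d)\sqrt n$ (see [4]). So the relaxation overestimates the available decrease by a factor of order at least $(n/(k\log^2k))^{(d-2)/4}$. The second order subproblem of [17] is represented exactly by a semidefinite program of size $n+1$. For its third order analogue, even a constant factor approximation of the expected value on Gaussian data requires size $\exp(cn/\log^2n)$.
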